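# WHY OPTIMAL EXPERIMENTAL DESIGNS CAN SEGREGATE TREATMENT AND CONTROL, AND WHAT THIS COSTS

Claude

*Autonomous unpublished manuscript*

Kasy (2013) recommends assigning treatment so as to minimize Bayes risk under a squared exponential Gaussian process prior. We ask where the resulting design places treated and control units. For normal covariates, and for a large class of other unbounded distributions, it places them apart. All but a vanishing share of the $n$ units lie in cells of side $(\log n)^{-C}$ in which everybody receives the same treatment. With one covariate, the sorted assignment has only polylogarithmically many runs, where randomization produces about $n/2$.

Under this design, no estimator of the average treatment effect converges at a polynomial rate for all infinitely differentiable regression functions. Evaluated under any Matérn prior, its risk exceeds that of complete randomization by a factor $n/(\log n)^{C}$.

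The cause is the most extreme unit in the sample. In a model with a single outlier, we show that even rough minimizers of the risk match the covariate distributions less well than randomization does.

JEL Codes: C9, C14

## 1. INTRODUCTION

An experimenter who has observed baseline covariates would like to form treatment groups that resemble each other. Kasy (2013) turns this aim into a decision problem. The experimenter puts a Gaussian process prior on the regression functions and picks the assignment with the smallest Bayes risk. The suggested prior has a squared exponential kernel. Kasy argues that such a design equalizes the covariate distributions, and that it avoids the local imbalances and lack of overlap which randomization can produce.

We ask whether the optimal design does in fact mix the two groups locally. Our setting includes the normal covariates of Kasy's simulations.

We show, first, that it does not. In large samples the optimal design resembles a sharp regression discontinuity design. It treats entire neighborhoods, each holding $n/(\log n)^C$ units, and leaves others entirely untreated. This holds in every fixed dimension and for any group sizes. It holds whether the design is optimized for the posterior mean or for the difference in means.

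We show, second, that no method of analysis repairs the damage. For every estimator there are fixed, infinitely differentiable regression functions at which it has no polynomial rate of convergence. We show, third, that with a single outlier the loss of overlap does not require exact optimization. It already occurs when the imbalance is within any polynomial factor of its minimum.

The intuition is as follows. Balance would be perfect if every unit could be split between the two groups. The most extreme unit cannot be split, and no other unit is close enough to offset it. Under the squared exponential prior, however, regression functions are analytic, so their value at that unit can be extrapolated from the center of the sample. The optimal design therefore uses the center to offset the extreme unit. Extrapolation calls for very large weights that oscillate slowly, and the largest weights available are "treat everybody" and "treat nobody."

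The closest earlier work is Kallus (2018), whose pure strategy optimal design with a Gaussian kernel is one of the designs studied here. He shows that a design based on one partition has worst-case variance $n-1$ times that of complete randomization. Related warnings appear in Banerjee et al. (2020), Kallus (2021) and Harshaw et al. (2024). In those arguments the unfavorable outcomes are chosen for the given sample. Here covariates are i.i.d., and the regression functions are fixed before the sample is drawn. To our knowledge, neither the segregation nor the resulting loss of rate has been established before. Section 5.1 gives a fuller comparison.

Our proofs borrow several tools. Repairing a fractional solution with a small reserve of random columns comes from the study of random integer programs (Dyer and Frieze, 1989; Borst et al., 2023). The precision of random subset sums is the subject of Lueker (1998), and our Fourier argument follows Hoberg and Rothvoss (2019) and Franks and Saks (2020). We also use vertex rounding (Beck and Fiala, 1981) and a removal argument in the spirit of Dunagan and Vempala (2004).

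Section 2 presents an example and section 3 the setup. Section 4 proves segregation. Section 5 derives the consequences for estimation, and section 6 considers approximate optimization. Appendix A proves a lemma on subset sums.

We write $L=\log n$ and take $n$ large. The letter $C$ denotes positive constants that do not depend on $n$ and may change between occurrences. A quantity is *polylogarithmic* if it is at most $L^C$. "W.h.p." means with probability tending to one. We identify a vector $u\in\mathbb R^n$ with the signed measure $\sum_i u_i\delta_{X_i}$.

## 2. A MOTIVATING EXAMPLE

Let $K(x,y)=e^{-(x-y)^2/2}$. Suppose the sample is a continuum of mass $M>1$, uniform on $[0,1]$, and that we may treat any fraction $u(x)$ of the units at $x$. Then $u\equiv 1/2$ balances the groups perfectly.

Now add one indivisible unit at $x_0$, and suppose it is treated. With equal group sizes, the risk of the difference in means increases with the kernel norm of

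$$r=\tfrac12K(\cdot,x_0)+M\int_0^1\big(u(x)-\tfrac12\big)K(\cdot,x)\,dx .$$

At an optimum, moving treatment toward smaller values of $r$ must be impossible. So there is a threshold $t$ such that, almost everywhere, $u=1$ where $r<t$ and $u=0$ where $r>t$. The function $r$ is analytic and vanishes at infinity. It is nonzero, being the Gaussian convolution of a measure with an atom. Hence $r=t$ at only finitely many points of $[0,1]$. One additional unit has turned perfect mixing into finitely many blocks, each wholly treated or wholly untreated.

This is the familiar bang-bang argument of control theory. It does not apply directly to a finite sample, where all units are indivisible and no first order condition is available. Most of our work consists in finding a substitute.

## 3. THE SETUP

**Assumption 1 (Covariates)** *The $X_i\in\mathbb R^p$ are i.i.d., with $p$ fixed. Their density $\rho$ is bounded, positive and continuously differentiable, and $|\nabla\log\rho(x)|\le C(1+|x|)^C$. For some $a>0$, $E\exp(|X_i|^a)<\infty$.*

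This covers nondegenerate normal distributions and their finite mixtures.

**Assumption 2 (Prior used for the design)** *Potential outcomes are modeled as $Y_i^d=f^d(X_i)+\epsilon_i^d$, with independent $N(0,\sigma^2)$ errors and $f^d=\mu^d+g^d$. The intercepts $\mu^d$ have flat priors. The $g^d$ are independent centered Gaussian processes with kernel*

$$K(x,y)=\exp\big(-\tfrac12|\Lambda(x-y)|^2\big).$$

*Both $\sigma^2$ and the matrix $\Lambda$ may depend on $X$. W.h.p., $\sigma^2$ and the singular values of $\Lambda$ lie in a fixed compact subset of $(0,\infty)$.*

This includes the suggested prior of Kasy (2013, section 6), with its standardization of covariates. The estimand is $\beta=\frac1n\sum_i[f^1(X_i)-f^0(X_i)]$.

Let $H$ be the reproducing kernel Hilbert space of $K$, with norm $\|\cdot\|$. Put $\phi_i=K(\cdot,X_i)$ and $\bar\phi=\frac1n\sum_i\phi_i$. Fix group sizes $n_1,n_0\ge1$, and let $\pi$ denote both $n_1/n$ and the constant vector with this entry. A *fractional assignment* is a vector $u\in[0,1]^n$ with sum $n_1$. Its *imbalance* is

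$$r(u)=\sum_i(u_i-\pi)\phi_i .$$

**Definition 1 (Risk)** *The risk $R$ is either of the following two functions:*

$$R^{dm}(u)=\sigma^2\Big(\frac1{n_1}+\frac1{n_0}\Big)+\Big(\frac1{n_1^2}+\frac1{n_0^2}\Big)\|r(u)\|^2,\qquad R^{post}(u)=v(u)+v(1-u),$$

*where*

$$v(u)=\max_{\mu\in\mathbb R,\ g\in H}\Big\{2\mu+2\langle g,\bar\phi\rangle-\|g\|^2-\sigma^{-2}\sum_iu_i\big(\mu+g(X_i)\big)^2\Big\}.\tag{1}$$

*An assignment $\mathbf d\in\{0,1\}^n$ with both groups nonempty is $\varepsilon$-optimal if $R(\mathbf d)\le R(\mathbf d')+\varepsilon$ for every assignment $\mathbf d'$ with the same group sizes.*

### Discussion

At an assignment $\mathbf d$, $R^{dm}$ is the Bayes risk of the difference in means (Kasy's theorem 5), and $R^{post}$ is the posterior variance of $\beta$ (his equation (25)). For the latter, recall that a linear functional $\ell$ of a Gaussian vector with precision matrix $A$ has variance $\max_\theta\{2\ell(\theta)-\theta'A\theta\}$.

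The overall minimizer of $R$ is $0$-optimal, as is the minimizer under a constraint on the number of treated units. Exchanging the two groups preserves $\varepsilon$-optimality, so our results also cover a final coin flip.

We need three properties of $R$. Let $\mathcal F$ be the class of smooth functions satisfying $|\partial_e^jf|\le\kappa^j\sqrt{j!}$ for all $j\ge0$ and all unit directions $e$. Here $\kappa$ is a constant exceeding $2\sqrt2$ times the upper bound on the singular values of $\Lambda$. Put $\|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\int f\,d\nu|$. For $f\in\mathcal F$, the Taylor polynomial of degree $j-1$ at $x_0$ has error at most

$$(\kappa|x-x_0|)^j/\sqrt{j!}.\tag{2}$$

For $g\in H$, the reproducing property gives $|\partial_e^jg|\le\|g\|\,|\Lambda e|^j\sqrt{(2j-1)!!}$. Thus $\mathcal F$ contains the unit ball of $H$. By Leibniz's rule, it also contains $(\mu+g)^2$ whenever $|\mu|+\|g\|\le1$.

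**Lemma 1 (Properties of risk)** *On fractional assignments with given group sizes, $R$ is convex and*

$$R(\pi)+\frac{\|r(u)\|^2}{Cn^3}\le R(u)\le R^{dm}(u),\qquad |R(u)-R(u')|\le C_R\|u-u'\|_{\mathcal F},$$

*where $R(\pi)=\sigma^2(1/n_1+1/n_0)$ and $C_R$ is a constant.*

**Proof:** For $R^{dm}$ the claims follow from $\|r(u)\|\le2\min(n_0,n_1)$.

The function $v$ is a maximum of affine functions, hence convex. Put $\bar\phi_u=\sum_iu_i\phi_i/n_1$ and $\Omega=\sum_iu_i(\phi_i-\bar\phi_u)\otimes(\phi_i-\bar\phi_u)$. Changing variables to $\mu+\langle g,\bar\phi_u\rangle$ in (1) gives

$$v(u)=\frac{\sigma^2}{n_1}+\frac1{n_1^2}\big\langle r(u),(I+\Omega/\sigma^2)^{-1}r(u)\big\rangle .$$

Since $0\preceq\Omega\preceq nI$, the first two inequalities follow. The same calculation shows that the maximizer in (1) has $\|g\|\le2$ and $|\mu|\le\sigma^2+2$. Using this maximizer as a candidate for $u'$ gives

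$$v(u)-v(u')\le\sigma^{-2}\sum_i(u'_i-u_i)(\mu+g(X_i))^2\le C\|u-u'\|_{\mathcal F}.\qquad\square$$

## 4. SEGREGATION OF OPTIMAL DESIGNS

A *cell of side $h$* is a cube $h(z+[0,1)^p)$ with $z\in\mathbb Z^p$. It is *mixed* if it contains both a treated and an untreated unit. For $p=1$, a *run* is a maximal block of equally treated units when the sample is sorted by $X_i$.

**Theorem 1 (Segregation)** *Under assumptions 1 and 2 there are constants $b$ and $C$ with the following property. Let $\varepsilon=\exp(-L^b)$, and let $J=J_n$ be integers with $1\le J\le n^{1/(2p)}$. Then w.h.p., for every $\varepsilon$-optimal assignment with any group sizes:*

1. *The share of units lying in mixed cells of side $J^{-2}$ is at most $L^C/J$.*
2. *If $p=1$, there are at most $L^C$ runs.*

With $J$ of order $L^{C+1}$, almost all units lie in unmixed cells, although a typical cell holds $n^{1-o(1)}$ units. Under complete randomization with equal groups, almost all units lie in mixed cells.

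We first show that some imbalance is unavoidable. We then show that certain fractional assignments can be rounded with a far smaller error. Together these facts give a first order condition, which we apply repeatedly.

By assumption 1 there is a polylogarithmic integer $W\ge2$ such that w.h.p. all $|X_i|<W$. There is also $h_0\le1$, with $1/h_0$ polylogarithmic, such that $\rho$ varies by a factor of at most 2 on every cube of side $h_0$ in $[-2W,2W]^p$. We work on the event that all $|X_i|<W$ and the bounds of assumption 2 hold. Put $B=[-W,W]^p$.

### Unavoidable imbalance

**Lemma 2** *There is $\gamma=\exp(-L^C)$ such that w.h.p. $R(\mathbf d)-R(\pi)\ge\gamma$ for all assignments with both groups nonempty.*

**Proof:** Let $F$ be the density of $|X_i|$. Polar coordinates give $F(t+s)\ge F(t)/2$ for $0<t\le W+h_0$ and $0\le s\le h_0$. The hazard rate of $|X_i|$ is therefore at most $2/h_0$ in this range. Conditioning on the second largest norm, we find that the largest exceeds it by at least $h_0/L$ w.h.p.

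Let $X_*$ be the point of largest norm, and define $y$ by $\Lambda'\Lambda y=tX_*/|X_*|$. For every other unit,

$$K(X_i,y)/K(X_*,y)\le\exp(CW^2-th_0/L).$$

A polylogarithmic $t$ makes this at most $1/(2n^2)$, while $K(X_*,y)\ge\exp(-L^C)$. Since $1/n\le|d_i-\pi|\le1$,

$$\|r(\mathbf d)\|\ge|r(\mathbf d)(y)|\ge K(X_*,y)/(2n).$$

Now apply lemma 1. □

### Rounding fractional assignments

This subsection does not use assumption 1, apart from $X_i\in B$. Let $b\ge2$ be any constant and $\varepsilon=\exp(-L^b)$. By (2), there is a polylogarithmic $k$ such that every $f\in\mathcal F$ is within $\varepsilon$, on $B$, of its Taylor polynomial of degree $k$ at the origin.

Let $\mathcal P$ be the space of polynomials of degree at most $k$, modulo constants. Its dimension $m$ is polylogarithmic. Measures on $B$ of total mass zero act as linear functionals on $\mathcal P$.

From now on, a *cube* is a half-open, axis-parallel cube in $B$ with side at least $1/n$. A *family* $\mathcal U$ is a nonempty set of disjoint cubes. Define

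$$|q|_{\mathcal U}=\max_{c\in\mathcal U}\ \sup_{x,y\in c}|q(x)-q(y)|,$$

and let $|\cdot|^*_{\mathcal U}$ be the dual norm. For a single cube we write $|\cdot|_c$ and $|\cdot|_c^*$.

A *contrast* is a functional $\delta_x-\delta_y$ with $x,y$ in the closure of one cube of $\mathcal U$. The dual unit ball is the convex hull of the contrasts. Let $\Delta(\mathcal U)$ be the largest absolute determinant obtained by applying $m$ contrasts to the $m$ nonconstant monomials. Fix contrasts $\lambda_1,\dots,\lambda_m$ attaining it, and for each a cube that carries it.

We will use the following interpolation formula. Given an integer $l\ge1$ and the lowest corner $x_0$ of a cube, take the nodes $x_\alpha=x_0+\alpha/(nl)$ for multi-indices $|\alpha|\le l$. Put $z=nl(x-x_0)$, $z_0=l-\sum_{a=1}^p z_a$ and $\alpha_0=l-|\alpha|$. The Lagrange polynomials of degree $l$ for these nodes are

$$P_\alpha(x)=\prod_{a=0}^p\binom{z_a}{\alpha_a},\qquad\text{and}\qquad\sum_\alpha|P_\alpha(x)|\le(C_0Wn)^l\ \text{ on }B,\tag{3}$$

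where $C_0$ depends only on $p$. The bound follows from $|\binom{z}{j}|\le(|z|+l)^j/j!$ for $j\le l$ and the multinomial theorem.

**Lemma 3 (Contrasts)**

1. *Every functional on $\mathcal P$ can be written as $\lambda=\sum_ja_j\lambda_j$ with $|a_j|\le|\lambda|^*_{\mathcal U}$.*
2. *Let $\mathcal U_1,\mathcal U_2,\dots$ be families such that each cube of $\mathcal U_{t+1}$ lies in a cube of $\mathcal U_t$. Suppose that at each step some $q$ has $|q|_{\mathcal U_t}=1$ and $|q|_{\mathcal U_{t+1}}\le1/(2m)$. Then the sequence has polylogarithmic length.*

**Proof:** Consider the contrasts $\delta_{x_\alpha}-\delta_{x_0}$ for the nodes in (3) with $l=k$. Translation acts on the monomials by a triangular matrix with unit diagonal. So the determinant of these contrasts is $(nk)^{-\sum|\alpha|}$ times an integer, and this integer is nonzero by (3). Hence

$$(nk)^{-mk}\le\Delta(\mathcal U)\le(2mW^k)^m.\tag{4}$$

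In particular the $\lambda_j$ form a basis. Replacing $\lambda_j$ by $\sum_ia_i\lambda_i$ multiplies the determinant by $a_j$. Maximality gives claim 1 for contrasts, and convexity gives it in general.

For claim 2, take a contrast $\lambda$ of $\mathcal U_t$ with $\lambda(q)=1$, and expand it in the maximizing contrasts of $\mathcal U_{t+1}$. Some coefficient has absolute value at least 2. Thus $\Delta(\mathcal U_t)\ge2\Delta(\mathcal U_{t+1})$, and (4) bounds the number of steps. □

Put $T=m(m+1)$. A set $S$ of $N$ units in a cube $c$ is a *reserve* for $c$ if the following holds. For every functional with $|\lambda|_c^*\le T$, there is $z\in\{0,1\}^S$ with sum $N/2$ and

$$\Big|\sum_{i\in S}(z_i-\tfrac12)\delta_{X_i}-\lambda\Big|^*_c\le\varepsilon .$$

**Lemma 4 (Reserves exist)** *There is an even polylogarithmic $N$ with the following property. For any cube, $N$ independent draws from a density on it which varies by a factor of at most 2 form a reserve with probability at least $1-n^{-4}$.*

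The proof is in appendix A. Suppose now that every cube of $\mathcal U$ has a reserve. Let $S_{\mathcal U}$ be the union of the reserves of the at most $m$ cubes that carry $\lambda_1,\dots,\lambda_m$.

**Lemma 5 (Rounding)** *Let $u^0\in[0,1]^n$ be integral outside the cubes of $\mathcal U$, have an integer total in each cube, and equal $1/2$ on $S_{\mathcal U}$. Let $\nu$ be a measure on the closure of one cube of $\mathcal U$, with mass zero and total variation at most 1. Then some assignment $\mathbf d'$ with the same sum as $u^0$ satisfies $\|\mathbf d'-u^0-\nu\|_{\mathcal F}\le2n\varepsilon$.*

**Proof:** Consider the polytope of $u\in[0,1]^n$ which agree with $u^0$ outside the cubes and on $S_{\mathcal U}$, have the same cube totals, and are such that $u-u^0$ annihilates $\mathcal P$. Take a vertex, and let $s$ be its number of fractional coordinates outside $S_{\mathcal U}$. A cube containing one such coordinate contains at least two. At most $m+s/2$ equations therefore involve these coordinates, so $s\le2m$.

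Round these coordinates, preserving cube totals. The result $\tilde u$ has $|\tilde u-u^0|^*_{\mathcal U}\le m$. By lemma 3, on $\mathcal P$ we have

$$\nu-(\tilde u-u^0)=\sum_ja_j\lambda_j,\qquad|a_j|\le m+1.$$

The part of this sum carried by any one cube $c$ has $|\cdot|_c^*$-norm at most $T$. Use the reserve of $c$ to reproduce it. This yields an assignment with $|\mathbf d'-u^0-\nu|^*_{\mathcal U}\le m\varepsilon$.

Any $f\in\mathcal F$ is within $\varepsilon$ on $B$ of a polynomial $q$ with $|q|_{\mathcal U}\le4$. Hence $\|\mathbf d'-u^0-\nu\|_{\mathcal F}\le4m\varepsilon+(n+1)\varepsilon\le2n\varepsilon$. □

### A first order condition

Given a polynomial $q$ and thresholds $t_c$, call a unit $i$ in cube $c$ *misclassified* if $(2d_i-1)(q(X_i)-t_c)<0$.

**Lemma 6 (Separation)** *If $b$ is large enough, the following holds on the event of lemma 2. Let $\mathbf d$ be $\varepsilon$-optimal. Suppose every cube of $\mathcal U$ has a reserve and contains at least $N$ units of each group. Then there are $q\in\mathcal P$ with $|q|_{\mathcal U}=1$ and thresholds $t_c$ such that*

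$$\sum_{c\in\mathcal U}\ \sum_{\text{misclassified }i\text{ in }c}|q(X_i)-t_c|\le mN.\tag{5}$$

**Proof:** We first imitate the direction $\pi-\mathbf d$ inside one cube of $\mathcal U$. With the nodes of (3), put

$$\nu=\sum_\alpha\Big(\sum_i(\pi-d_i)P_\alpha(X_i)\Big)\delta_{x_\alpha}.$$

This measure agrees with $\pi-\mathbf d$ on polynomials of degree at most $l$, so it has mass zero. Its total variation is at most $1/\eta$, where $\eta=n^{-1}(C_0Wn)^{-l}$. The nodes lie within distance $1/n$ of $x_0$, so (2) gives

$$\|\nu-(\pi-\mathbf d)\|_{\mathcal F}\le\frac{n(C_0Wn)^l(\kappa/n)^l+n(2\kappa\sqrt p\,W)^l}{\sqrt{l!}}\le\frac{\gamma}{2C_R}$$

for a polylogarithmic $l$. None of $l$, $\eta$ and $\gamma$ depends on $b$, and $\eta\gamma\ge\exp(-L^C)$. We can therefore fix $b$ such that

$$(2C_Rn+1)\varepsilon<\eta\gamma/2 .$$

Let $\mathcal A$ be the set of $u\in[0,1]^n$ which agree with $\mathbf d$ outside the cubes, have the same cube totals as $\mathbf d$, and equal $1/2$ on $S_{\mathcal U}$. It is compact and convex. It is nonempty because each cube has at least $N$ units of each group.

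Suppose that $u-\mathbf d$ annihilates $\mathcal P$ for some $u\in\mathcal A$. Then $\|u-\mathbf d\|_{\mathcal F}\le n\varepsilon$. Apply the construction of lemma 5 to $u$ and $\eta\nu$. Since $u$ and $\mathbf d$ agree on $\mathcal P$, it gives $|\mathbf d'-\mathbf d-\eta\nu|^*_{\mathcal U}\le m\varepsilon$. The last step of that proof then gives $\|\mathbf d'-\mathbf d-\eta\nu\|_{\mathcal F}\le2n\varepsilon$.

By convexity and lemma 2, $R(\mathbf d+\eta(\pi-\mathbf d))\le R(\mathbf d)-\eta\gamma$. By lemma 1,

$$R(\mathbf d')\le R(\mathbf d)-\eta\gamma+\eta\gamma/2+2C_Rn\varepsilon<R(\mathbf d)-\varepsilon,$$

a contradiction.

The separating hyperplane theorem now gives $q$, with $|q|_{\mathcal U}=1$, such that $\sum_i(u_i-d_i)q(X_i)<0$ for all $u\in\mathcal A$. Let $\mathbf d^q$ be obtained from $\mathbf d$ by moving treatment, within each cube $c$, to the units with the largest values of $q$. Let $t_c$ be the corresponding cutoff. The left side of (5) equals $\sum_i(d_i^q-d_i)q(X_i)$.

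Set $\mathbf d^q$ to $1/2$ on $S_{\mathcal U}$ and restore the cube totals using the other units. This produces an element of $\mathcal A$. It changes at most $m$ cubes, each by total variation at most $N$, so it changes the sum by at most $mN$. This proves (5). □

### Proof of theorem 1

Two facts hold w.h.p. First, in any deterministic list of at most $n^3$ cubes of side at most $h_0$, every cube with at least $N$ units has a reserve. To see this, condition on which units fall in the cube and apply lemma 4 to the first $N$ of them. Second, in a given grid with cell volume $V\ge1/n$, every cell in $B$ has at most $L^2nV$ units, by Chernoff's bound.

*First claim.* Put $h=1/J$. We may assume $h\le h_0$, since otherwise the claim is trivial. Call cells of side $h$ *coarse* and cells of side $h^2$ *fine*. By the second fact, it suffices to show that the mixed fine cells have total volume at most $L^Ch$.

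A coarse cell with fewer than $N$ units of some group has fewer than $N$ mixed fine cells. These fill at most a share $Nh$ of it.

Let $\mathcal U$ consist of all other coarse cells. Apply lemma 6, remove the cells with $|q|_c>1/(2m)$, and repeat with the remaining cells. By lemma 3, no cells remain after $L^C$ steps. It is enough to bound the mixed volume in the cells removed at one step.

Let $Z$ be the set of $x\in B$ at which

$$|\partial_a\partial^\alpha q(x)|>|\partial^\alpha q(x)|/(4ph)$$

for some coordinate $a$ and some $1\le|\alpha|\le k$. For a nonzero univariate polynomial $P$ of degree at most $k$, $|P'/P|$ is at most $k$ divided by the distance to the nearest complex root. So $|P'|>|P|/(4ph)$ on a set of length at most $8pk^2h$. Integrating over lines parallel to the axes shows that $Z$ has volume at most $L^Ch$. We may therefore disregard coarse cells contained in $Z$.

Any other removed cell $c$ contains a point $x\notin Z$. Taylor expansion at $x$ gives, for all $y\in c$ and all $a$,

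$$|\partial_aq(y)-\partial_aq(x)|\le(e^{1/4}-1)|\partial_aq(x)|\le|\partial_aq(x)|/3 .$$

Let $G=\max_a\sup_c|\partial_aq|$. Then $G\ge1/(2mph)$, and for a maximizing $a$ we have $|\partial_aq|\ge G/2$ throughout $c$. The fine cells in $c$ are of two kinds.

Those meeting $\{|q-t_c|\le Gh^2\}$ lie in $\{|q-t_c|\le(p+1)Gh^2\}$. Integrating in direction $a$, we see that they fill at most a share $4(p+1)h$ of $c$.

On each of the others, $q-t_c$ has constant sign and absolute value at least $h/(2mp)$. If such a cell is mixed, it contains a misclassified unit. By (5), there are at most $2pm^2N/h$ such cells in this step, each of volume $h^{2p}\le h^2$. This proves the first claim.

*Second claim.* Call $[s,t)\subset B$ a *grid interval* if $s,t\in\mathbb Z/n$. There are at most $n^3$ of them. Partition $[-W,W)$ into $L^C$ grid intervals of length at most $h_0$, and repeat the following until no interval remains.

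1. Discard each interval with fewer than $N$ units of some group. It contains at most $2N$ runs.
2. Apply lemma 6 to the remaining intervals, and cut them at the zeros of $q'$. This adds at most $k$ pieces in total.
3. On each piece, $\{|q-t_c|\le1/(4m)\}$ is an interval, possibly empty. Discard the at most two intervals that form the rest of the piece. On each of these, $q-t_c$ has constant sign. By (5), they contain at most $4m^2N$ misclassified units over all pieces.
4. Keep the largest grid interval inside the middle interval, if there is one. Discard the remainder, which has at most $2L^2$ units.

On the intervals kept, $|q|_c\le1/(2m)$. By lemma 3 there are at most $L^C$ rounds. The number of intervals grows by at most $k$ per round, so it stays polylogarithmic. The intervals discarded in one round thus contain polylogarithmically many runs. The discarded intervals partition $[-W,W)$, and the claim follows. □

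## 5. CONSEQUENCES FOR ESTIMATION AND INFERENCE

We keep $\varepsilon$ as in theorem 1. Let $D$ be any rule which selects an $\varepsilon$-optimal assignment, using $X$ and possibly a randomization device. Outcomes are now generated as $Y_i=f^{D_i}(X_i)+\epsilon_i$, with independent standard normal errors.

**Theorem 2 (No polynomial rate)** *Under assumptions 1 and 2:*

1. *Let $f^0,f^1$ be independent Matérn processes of any fixed smoothness. Then w.h.p. $\operatorname{Var}(\beta\mid X,D,Y)\ge L^{-C}$. Hence every estimator has Bayes risk at least $L^{-C}$.*
2. *For every sequence of estimators $\widehat\beta$ there are fixed, compactly supported, infinitely differentiable $f^0,f^1$ such that, along a subsequence,*

$$P\big(|\widehat\beta-\beta|\le e^{-\sqrt{\log n}}\big)\to0 .$$

In both cases, the difference in means under complete randomization has mean squared error $O(1/n)$.

**Proof:** Apply theorem 1 with $J=2^j$ of order $L^{C+1}$, and put $h=4^{-j}$. A nonvanishing share of units lies in $[0,1)^p$. So w.h.p. there are a cell $c\subset[0,1)^p$ of side $h$ and a treatment $d$ which no unit in $c$ receives. Select such a pair as a function of $(X,D)$.

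Fix a smooth nonnegative function supported in $(0,1)^p$ and equal to 1 on $[1/4,3/4]^p$. Let $\psi_c$ be its rescaling to $c$. By Chernoff's bound, w.h.p. all cells of side $h$ in $[0,1)^p$ satisfy

$$\bar\psi_c:=\frac1n\sum_i\psi_c(X_i)\ge h^p/C .$$

The reproducing kernel Hilbert space of a Matérn process is a Sobolev space of some order $s>p/2$ (Wendland, 2005). In that space $\|\psi_c\|^2\le Ch^{p-2s}$. Use the variational formula (1) for this prior, without the intercept, and test it on multiples of $\psi_c$. The sum over units receiving $d$ vanishes. The two regression functions are independent under the posterior, so

$$\operatorname{Var}(\beta\mid X,D,Y)\ge\bar\psi_c^{\,2}/\|\psi_c\|^2\ge h^{p+2s}/C .$$

This proves the first claim.

For the second, draw

$$f^d=\sum_{l\ge1}e^{-l^2}\sum_{c\subset[0,1)^p\text{ of side }4^{-l}}\zeta_c^d\,\psi_c,$$

with the $\zeta_c^d$ independent and uniform on $[-1,1]$. Every realization is smooth and compactly supported.

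Condition on $X$, $D$, the errors, and all coefficients except the one for the selected pair $(c,d)$. That coefficient is still uniform, and it does not affect the data. But $\beta$ is affine in it, with slope of absolute value

$$e^{-j^2}\bar\psi_c\ge\exp(-C(\log L)^2).$$

The probability in claim 2 therefore tends to zero on average over $(f^0,f^1)$. Along a subsequence it tends to zero for almost every $(f^0,f^1)$. □

**Remark:** Apply claim 2 to the midpoint of any confidence interval whose length is $O_p(n^{-\delta})$ for some $\delta>0$. Its coverage tends to zero along a subsequence, at some fixed smooth regression functions. With equal groups, this includes the usual interval around the difference in means.

The next result shows how little exact optimization gains, even under the design prior. It also shows that the bound on runs is sharp up to the exponent. Its first part is a direct application of the Gram–Schmidt walk design (Harshaw et al., 2024). Given vectors of norm at most 1 with Gram matrix $\Gamma$, that design, with parameter $1/2$, produces random signs $z$ such that $Ez=0$ and $\operatorname{Cov}(z)\preceq2(I+\Gamma)^{-1}$.

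**Proposition 1** *Let assumptions 1 and 2 hold, with $n_1=n_0=n/2$.*

1. *There is a randomized design whose expected risk given $X$ is, w.h.p., at most $(1+L^C/n)\min_{\mathbf d}R(\mathbf d)$. Under it, the difference in means is unbiased and has mean squared error $O(1/n)$ for all bounded $f^0,f^1$.*
2. *If $p=1$, then w.h.p. every $\varepsilon$-optimal assignment has at least $L/(C\log L)$ runs.*

**Proof:** Apply the walk to $w_j=(\phi_{2j-1}-\phi_{2j})/2$, and let $z_j$ decide which member of pair $j$ is treated. Then $r=\sum_jz_jw_j$. By Taylor expansion of $x\mapsto K(\cdot,x)$, all $w_j$ lie within $\varepsilon$ of one subspace of dimension at most $m$. The eigenvalues of $\Gamma$ beyond the $m$ largest thus sum to at most $n\varepsilon^2$, and

$$E\|r\|^2\le2\operatorname{tr}\big(\Gamma(I+\Gamma)^{-1}\big)\le2m+1 .$$

By lemma 1, the expected risk is at most $4\sigma^2/n+L^C/n^2$, while every assignment has risk at least $4\sigma^2/n$. Apart from noise, the estimation error is $\frac1n\sum_i(2D_i-1)(f^0+f^1)(X_i)$. The rest of claim 1 follows from $Ez=0$ and $\operatorname{Cov}(z)\preceq2I$.

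By these bounds and lemma 1, an $\varepsilon$-optimal assignment has $\|r(\mathbf d)\|\le\sqrt nL^C$. Suppose it switches treatment at points $t_1,\dots,t_j$, where $1\le j\le L$. Let

$$g(x)=e^{-\Lambda^2x^2/2}\prod_{l=1}^j\frac{x-t_l}{1+|t_l|}.$$

The functions $(\Lambda x)^ie^{-\Lambda^2x^2/2}/\sqrt{i!}$ are orthonormal in $H$, so $\|g\|\le C^j\sqrt{j!}$. All terms $(d_i-\frac12)g(X_i)$ have the same sign. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, at least $n/C$ units lie in $[0,1]$ at distance at least $1/(4j)$ from every $t_l$. At these units $|g|\ge(9j)^{-j}/C$. Hence $\|r(\mathbf d)\|\ge n(Cj)^{-2j}$, which forces $j\ge L/(C\log L)$. □

### 5.1. Discussion in the context of the literature

Our results are consistent with the theorems of Kasy (2013). The design is optimal under its own prior, and treatment is unconfounded. What fails is overlap, on which his comparison with randomization relies. That unconfoundedness alone does not ensure useful rates is stressed by Aronow et al. (2021). Theorem 2 shows this problem arising from an effort to achieve balance.

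Kallus (2018, example 1) constructs covariates and outcomes, separately for each $n$, for which a Mahalanobis-optimal design has nonvanishing variance. He describes the example as contrived, and he proves consistency results under random sampling. Theorem 2 concerns random sampling. It shows that, for the Gaussian kernel, consistency cannot be strengthened to a polynomial rate even for smooth regression functions.

Cytrynbaum (2026) proves efficiency of kernel Gram–Schmidt walk designs for covariates on a cube, together with lower bounds that apply to all admissible designs. In fixed dimension those lower bounds concern terms of smaller order than $1/n$, whereas ours is of order $L^{-C}$. Karvonen and Oates (2026) criticize the Gaussian kernel on other grounds, related to its conditional variance.

## 6. APPROXIMATELY OPTIMAL DESIGNS

The tolerance in theorem 1 is very small. When the extreme unit is at a fixed distance from the rest, much cruder optimization already does harm. Let $KS(\mathbf d)$ be the Kolmogorov distance between the empirical covariate distributions of the two groups.

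**Theorem 3 (One outlier)** *Let $p=1$, $\Lambda=1$ and $n_1=n_0=n/2$. Let $X_1,\dots,X_{n-1}$ be i.i.d. uniform on $[-1,1)$, and let $X_n=x_0>1$ be fixed. Put*

$$\tau=x_0+\sqrt{x_0^2-1},\qquad I_n=\frac{L\log L}{2\log\tau},\qquad r^*=\min_{\mathbf d}\|r(\mathbf d)\| .$$

*Then $\log(1/r^*)/I_n\to^p1$. For every $\theta\in(0,1]$ and $\delta>0$, w.h.p. all assignments satisfy*

$$\|r(\mathbf d)\|\le(r^*)^\theta\quad\Longrightarrow\quad KS(\mathbf d)\ge n^{\theta-1-\delta}.$$

Complete randomization gives $KS=O_p(n^{-1/2})$. So any assignment that reaches $(r^*)^\theta$ for some $\theta>1/2$ matches the distributions less well than randomization. Any assignment within a polynomial factor of $r^*$ has $KS\ge n^{-o(1)}$.

**Proof:** We first bound $r^*$ from above. Take $W>x_0$ and $b=2$ in lemmas 3 to 5. W.h.p. the first $N$ units are a reserve for $[-1,1)$. Let $j=\lfloor(L-3\log L)/\log\tau\rfloor$, and let $q$ be a polynomial of degree at most $j$ with $\max_{[-1,1]}|q|=1$.

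Chebyshev's growth bound gives $|q(x_0)|\le\tau^j\le n/L^3$. Markov's inequality for polynomials gives $|q|\ge1/2$ on an interval of length $1/(2j^2)$ in $[-1,1]$. By the DKW inequality, w.h.p. every such interval holds at least $n/(8j^2)$ units outside the reserve. Consequently

$$|q(x_0)|\le\sum_{N<i<n}|q(X_i)|$$

for all polynomials of degree at most $j$. By the Hahn–Banach theorem there are $s_i\in[-1,1]$ with $\sum_{N<i<n}s_iq(X_i)=-q(x_0)$ for all such $q$.

Put $u_i=(1+s_i)/2$ for these units, $u_i=1/2$ on the reserve, and $u_n=1$. Then $u-\frac12$ annihilates polynomials of degree at most $j$, including constants. By (2) and lemma 5 with $\nu=0$,

$$r^*\le n(\kappa x_0)^j/\sqrt{j!}+2ne^{-L^2}=\exp\big(-(1+o(1))I_n\big).$$

Now take any assignment, and put $A=n\,KS(\mathbf d)\in[2,n]$. Let $j=\lceil(\log A+2\log L)/\log\tau\rceil$ and $g(x)=T_j(x)e^{-x^2/2}$, where $T_j$ is the Chebyshev polynomial. The absolute values of the coefficients of $T_j$ sum to at most $3^j$, so $\|g\|\le3^j\sqrt{j!}$. On $[-1,1]$, $g$ is bounded by 1 and has variation at most $2j+1$.

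The partial sums of $d_i-\frac12$, in the order of the covariate, are bounded in absolute value by $A/4$. Summation by parts and $T_j(x_0)\ge\tau^j/2$ give

$$\langle r(\mathbf d),g\rangle\ge\tfrac14e^{-x_0^2/2}\tau^j-jA\ge1,$$

because $\tau^j\ge AL^2$ and $j\le CL$. Therefore, uniformly over assignments,

$$\log\frac1{\|r(\mathbf d)\|}\le j\log3+\tfrac12j\log j\le I_n\Big(1+\frac{\log KS(\mathbf d)}{L}+o(1)\Big).$$

Since $KS\le1$, this gives the matching lower bound on $r^*$. It then gives the second claim as well. □

## 7. CONCLUSION

Minimizing Bayes risk under a squared exponential prior is meant to produce comparable groups. With unbounded covariates, in large samples it produces groups that occupy different neighborhoods. Relative to a suitable randomized design, the proportional gain under the design prior is at most $(\log n)^C/n$. The loss under any Matérn prior is a factor of at least $n/(\log n)^C$.

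Our results are asymptotic, and the exponents in theorem 1 are large. We do not claim that the designs found by numerical search in Kasy's simulations are segregated, and we do not treat bounded covariates without an outlier. The results do show that a lower value of this criterion need not mean better overlap, and that eventually it means much worse overlap.

## APPENDIX A: PROOF OF LEMMA 4

Rescale the cube to $[0,1)^p$ and drop the subscript on the norms. Arrange the draws in $M=N/2$ pairs $(Z_j,Z_j')$, and put $\xi_j=\frac12(\delta_{Z_j}-\delta_{Z'_j})$. It suffices to find, for each $|\lambda|^*\le T$, signs $s_j$ with $|\sum_js_j\xi_j-\lambda|^*\le\varepsilon$.

*Step 1.* We show that there is $\chi\ge L^{-C}$, not depending on $N$, such that

$$E|\cos\xi_1(q)|\le1-\chi\qquad\text{whenever }|q|\ge1/T.\tag{6}$$

Let $G=\max_a\sup|\partial_aq|$, so that $G\ge1/(pT)$. Markov's inequality for polynomials bounds all second partial derivatives on the cube by $2k^2G$. Hence, for some coordinate $a$, we have $G/2\le|\partial_aq|\le G$ on a subcube of side $w=1/(4pk^2)$.

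Put $\vartheta=w/(16pT)$. The polynomial $q$ maps each segment crossing this subcube in direction $a$ monotonically onto an interval $I$, with $|I|\ge Gw/2\ge8\vartheta$. For any $t$, the points of $I$ within $\vartheta$ of $t+2\pi\mathbb Z$ have measure at most

$$2\vartheta\big(|I|/(2\pi)+2\big)\le2|I|/3 .$$

Here $\pi$ is the circle constant. The rest of $I$ has a preimage of length at least $w/6$.

The density is at least $1/2$. Taking $t=q(Z_1')$, we obtain $|\cos\xi_1(q)|\le\cos(\vartheta/2)$ with probability at least $w^p/12$. This proves (6).

*Step 2.* Let $e_1,\dots,e_m$ be the basis of $\mathcal P$ dual to $\lambda_1,\dots,\lambda_m$. By lemma 3, $|e_i|\le1$. For a functional $\zeta$, put $|\zeta|_2^2=\sum_i\zeta(e_i)^2$, so that $|\zeta|^*\le\sqrt m\,|\zeta|_2$.

Let $Q=\varepsilon^{-2}\sum_iG_ie_i$, with independent standard normal $G_i$. Averaging its characteristic function over uniform random signs gives

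$$E_s\exp\Big(-\frac{|\sum_js_j\xi_j-\lambda|_2^2}{2\varepsilon^4}\Big)=E_Q\Big[\cos\lambda(Q)\prod_{j=1}^M\cos\xi_j(Q)\Big].\tag{7}$$

When $|Q|\le1/T$, the integrand on the right is nonnegative. When $|Q|\le1/n$, it is at least $1/4$, since $T,M\le n$. The latter event has probability at least $\omega=(\varepsilon^2/(3mn))^m$, and $\log(1/\omega)$ is polylogarithmic.

The contribution of $|Q|>1/T$ is bounded in absolute value by

$$\Theta=E_Q\Big[\mathbf 1(|Q|>1/T)\prod_j|\cos\xi_j(Q)|\Big],$$

which does not depend on $\lambda$. By (6), its expectation over the draws is at most $(1-\chi)^M$. A polylogarithmic $M$ makes this at most $\omega n^{-4}/8$. So $\Theta\le\omega/8$ with probability at least $1-n^{-4}$.

On this event, (7) is at least $\omega/8$ for every $|\lambda|^*\le T$. For each such $\lambda$, some choice of signs therefore satisfies

$$\Big|\sum_js_j\xi_j-\lambda\Big|^*\le\varepsilon^2\sqrt{2m\log(8/\omega)}\le\varepsilon .\qquad\square$$
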